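# Fourth-Order Uniform Approximation of Smooth Multivariate Functions by Takagi–Sugeno Fuzzy Systems with Linear Rule Consequent and Designed Fuzzy Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct Takagi–Sugeno fuzzy systems with linear rule consequent that approximate any $C^4$ function of $r$ variables on a cube within $\varepsilon$ using $O(\varepsilon^{-r/4})$ rules. The systems use product AND, the centroid defuzzifier and explicit, unequally spaced fuzzy sets, at most two of which overlap on each input. The best previous estimate known to us for this overlap is $O(\varepsilon^{-r/3})$. With overlap $q\ge2$, the construction needs $O(\varepsilon^{-r/(2q)})$ rules for $C^{2q}$ functions. For $r\ge2$, we prove that these exponents are optimal among complete rule bases with product AND and interval-supported fuzzy sets of the same overlap, even if the sets are tuned to the function. For overlap two with equally spaced sets, we prove that the optimal exponent is $r/3$. Both lower bounds for overlap two extend to arbitrary T-norms when each fuzzy set equals one at its own node and zero at the others. A formula for a sufficient number of rules and a numerical example are given.**

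## I. Introduction

A Takagi–Sugeno (TS) fuzzy system blends finitely many linear functions of its inputs [11]. Its cost as a controller or a model is governed by the number of its rules. Sugeno controllers with a bounded number of rules are nowhere dense [8], so the practical question is how quickly the rule base must grow as the permitted error $\varepsilon$ decreases.

Ying [12] proved that TS systems with linear rule consequent are universal approximators. His systems have $2n+1$ equally spaced fuzzy sets per input, with only neighboring sets overlapping, and $(2n+1)^r$ rules for $r$ inputs. His error estimate for polynomials has order $1/n$, which corresponds to $O(\varepsilon^{-r})$ rules. Zeng, Zhang and Xu [14] obtained a second-order estimate, giving $O(\varepsilon^{-r/2})$ rules. With triangular sets and product AND, the modified Taylor polynomials of Han [6] and of Guessab, Nouisser and Schmeisser [5] yield third order, or $O(\varepsilon^{-r/3})$ rules. We know of no better general estimate when only two sets overlap.

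Higher accuracy has been sought through B-spline membership functions [1], [15], at the price of more overlap. If $q$ B-splines overlap, the output is piecewise polynomial of degree at most $q$ along coordinate lines, and the order is at most $q+1$. Other approaches reduce the rule count by composing several systems (e.g., [10]); they are outside our scope. The necessary conditions in [13] are expressed through the extrema of the function, and do not determine a rate in $\varepsilon$.

In this paper we show that linear consequents can give order $2q$ with overlap $q$. In particular, the usual overlap of two permits fourth order. We then prove, for product AND and at least two inputs, that no tuning of interval-supported sets with this overlap does better. We also prove that the equally spaced configuration of [12] stops at third order under the same assumptions.

Unlike the estimate in [12], ours concerns designed fuzzy sets. This is unavoidable: Section V shows that an estimate valid for all membership functions cannot exceed second order.

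## II. Configuration of the TS Fuzzy Systems

The input is $\boldsymbol x=(x_1,\dots,x_r)\in[-1,1]^r$, and $\|\cdot\|$ denotes the maximum norm on this cube unless another set is indicated. Input $x_i$ has $N_i$ fuzzy sets $A_{i,k}$. Each membership function $\mu_{i,k}:[-1,1]\to[0,1]$ is continuous, and the set where it is positive is an interval. The system has *overlap $q$* if, for each input, at most $q$ membership functions are positive at any point. Throughout, $q\ge2$.

The rule base is complete. Thus there are $N_1\cdots N_r$ rules, one for each $\boldsymbol k=(k_1,\dots,k_r)$:

IF $x_1$ is $A_{1,k_1}$ AND $\cdots$ AND $x_r$ is $A_{r,k_r}$
THEN the output is $L_{\boldsymbol k}(\boldsymbol x)=a_{0,\boldsymbol k}+a_{1,\boldsymbol k}x_1+\cdots+a_{r,\boldsymbol k}x_r$.

The firing strength $W_{\boldsymbol k}$ combines the values $\mu_{i,k_i}(x_i)$ by T-norms, which may differ within and between rules. The generalized defuzzifier [3] gives

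$$F(\boldsymbol x)=\frac{\sum_{\boldsymbol k}W_{\boldsymbol k}(\boldsymbol x)^\alpha L_{\boldsymbol k}(\boldsymbol x)}{\sum_{\boldsymbol k}W_{\boldsymbol k}(\boldsymbol x)^\alpha},\qquad 0<\alpha<\infty .$$

The denominator is required to be positive everywhere. The centroid defuzzifier corresponds to $\alpha=1$.

Two arrangements with overlap two will be needed.

- The sets of an input are *nodal* if there are nodes $-1=t_1<\dots<t_N=1$ with $\mu_k(t_k)=1$ and $\mu_k(t_j)=0$ for $j\ne k$. The usual triangular and trapezoidal partitions are nodal.
- They are *equally spaced*, as in [12], if $N=2n+1$ and $\mu_k$ vanishes outside $[(k-1)/n,(k+1)/n]$ for $-n\le k\le n$.

We now define the sets used in our construction. Choose $n\ge1$, $0<\lambda\le1/(4q)$ and $0<\delta\le1/(2n)$, and put

$$g(y)=y+\lambda(y^q-y^{q-2}).$$

This polynomial has degree exactly $q$. It fixes $\pm1$ and satisfies $1/2\le g'\le3/2$ on $[-1,1]$, so it maps this interval bijectively onto itself.

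Divide $[-1,1]$ into $n$ equal closed intervals $I_1,\dots,I_n$. Obtain $I_j'$ from $I_j$ by moving each endpoint other than $\pm1$ inward by $\delta$. Let $\theta_j$ equal one on $I_j'$, fall linearly to zero across the adjacent gaps of length $2\delta$, and vanish elsewhere. Let $\pi_j(y)$ be the point of $I_j'$ nearest to $y$. The Bernstein polynomials of degree $q-1$ on $I_j'$ are

$$b_{j,l}=\binom{q-1}{l}s^l(1-s)^{q-1-l},\qquad 0\le l\le q-1,$$

where $s$ is the affine coordinate running from 0 to 1 on $I_j'$. Every input receives the $qn$ fuzzy sets defined by

$$\mu_{(j,l)}(g(y))=\theta_j(y)\,b_{j,l}(\pi_j(y)).\tag{1}$$

These functions are continuous, sum to one, and are each positive on an interval. At most $q$ are positive on $g(I_j')$, and two are positive on the image of a gap. Hence the overlap is $q$. For $q=2$ they are nodal: they are triangular in the variable $y$, with the interior nodes arranged in close pairs.

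The *designed system* is the system with the sets (1), product AND and the centroid defuzzifier. It has $(qn)^r$ rules.

## III. The Designed TS Fuzzy Systems as Approximators of Order $2q$

The proof has two steps. We first show that the designed system can imitate piecewise polynomials of total degree $2q-1$ in the variables $y_i=g^{-1}(x_i)$. We then approximate the given function by such piecewise polynomials. The pieces are joined as in the partition of unity method [7]. The gain in order comes from division by $g$.

Let $\mathcal P$ be the span of the monomials $y_1^{\beta_1}\cdots y_r^{\beta_r}$ in which all exponents are at most $2q-1$ and at most one exponent exceeds $q-1$. This space contains every polynomial of total degree at most $2q-1$. For $q=r=2$ it is the space of Adini's finite element [2]. Write $|P|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

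*Lemma 1:* There is a constant $\Gamma=\Gamma(q,\lambda)$ such that every $P\in\mathcal P$ can be written as

$$P(\boldsymbol y)=R_0(\boldsymbol y)+\sum_{i=1}^r g(y_i)R_i(\boldsymbol y),\qquad \sum_{i=0}^r|R_i|_1\le\Gamma|P|_1,$$

where each $R_i$ has degree at most $q-1$ in each variable.

*Proof:* It suffices to treat monomials. A monomial whose exponents are all below $q$ is placed in $R_0$. Otherwise exactly one exponent $\beta_i$ lies between $q$ and $2q-1$. Dividing $y_i^{\beta_i}$ by $g(y_i)$ gives a quotient and a remainder of degree at most $q-1$. Multiply both by the remaining factors to obtain $R_i$ and $R_0$. Only $q$ different divisions occur, which gives the bound. ■

Write $\boldsymbol g(\boldsymbol y)=(g(y_1),\dots,g(y_r))$ and $I_{\boldsymbol j}=I_{j_1}\times\dots\times I_{j_r}$. Let $\omega(G,\cdot)$ be the modulus of continuity of $G$ with respect to the maximum distance.

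*Theorem 1:* Let $G$ be continuous on $[-1,1]^r$ and let $H=G\circ\boldsymbol g$. Choose any $P_{\boldsymbol j}\in\mathcal P$ for each cube $I_{\boldsymbol j}$, and put $M=\max_{\boldsymbol j}|P_{\boldsymbol j}|_1$. The designed system admits consequents, with all coefficients bounded in absolute value by $\Gamma M$, for which

$$\|F-G\|\le\max_{\boldsymbol j}\|H-P_{\boldsymbol j}\|_{I_{\boldsymbol j}}+\omega(G,3\delta)+3\delta\Gamma M.\tag{2}$$

*Proof:* Apply Lemma 1 to $P_{\boldsymbol j}$ and expand the resulting polynomials in the Bernstein basis:

$$R_{i,\boldsymbol j}(\boldsymbol y)=\sum_{\boldsymbol l}a_{i,\boldsymbol j,\boldsymbol l}\prod_{m=1}^r b_{j_m,l_m}(y_m),\qquad 0\le i\le r.$$

Give the rule indexed by $(\boldsymbol j,\boldsymbol l)$ the consequent $a_{0,\boldsymbol j,\boldsymbol l}+\sum_{i\ge1}a_{i,\boldsymbol j,\boldsymbol l}x_i$. The Bernstein coefficients of a monomial are averages of products of interval endpoints, and so lie in $[-1,1]$. Therefore $|a_{i,\boldsymbol j,\boldsymbol l}|\le\Gamma M$.

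Let $\boldsymbol x=\boldsymbol g(\boldsymbol y)$, $\Theta_{\boldsymbol j}=\prod_i\theta_{j_i}(y_i)$ and $\boldsymbol z^{\boldsymbol j}=(\pi_{j_1}(y_1),\dots,\pi_{j_r}(y_r))$. The firing strengths sum to one. Summing first over $\boldsymbol l$, we find

$$\begin{aligned}
F(\boldsymbol x)&=\sum_{\boldsymbol j}\Theta_{\boldsymbol j}\Big[R_{0,\boldsymbol j}(\boldsymbol z^{\boldsymbol j})+\sum_{i=1}^r g(y_i)R_{i,\boldsymbol j}(\boldsymbol z^{\boldsymbol j})\Big]\\
&=\sum_{\boldsymbol j}\Theta_{\boldsymbol j}\Big[P_{\boldsymbol j}(\boldsymbol z^{\boldsymbol j})+\sum_{i=1}^r\big(g(y_i)-g(z_i^{\boldsymbol j})\big)R_{i,\boldsymbol j}(\boldsymbol z^{\boldsymbol j})\Big].
\end{aligned}$$

If $\Theta_{\boldsymbol j}>0$, then $|y_i-z_i^{\boldsymbol j}|\le2\delta$, and hence $|g(y_i)-g(z_i^{\boldsymbol j})|\le3\delta$. The last inner sum is then at most $3\delta\Gamma M$ in absolute value. Moreover,

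$$|P_{\boldsymbol j}(\boldsymbol z^{\boldsymbol j})-G(\boldsymbol x)|\le\|P_{\boldsymbol j}-H\|_{I_{\boldsymbol j}}+\omega(G,3\delta).$$

The $\Theta_{\boldsymbol j}$ are nonnegative and sum to one, so (2) follows. ■

For the second step, we begin with fuzzy sets that do not depend on the function.

*Theorem 2 (Universal Approximation with Order $2q$):* Take $\lambda=1/(4q)$ and $\delta=n^{-2q}/2$. For every continuous $G$ on $[-1,1]^r$, consequents can be chosen so that the designed systems $F_n$ converge uniformly to $G$. If $G\in C^m$ with $1\le m\le2q$, they can be chosen so that

$$\|F_n-G\|\le C\|G\|_{C^m}\,n^{-m},$$

with all consequent coefficients bounded by $C\|G\|_{C^m}$. The constant $C$ depends only on $r$ and $q$.

*Proof:* For continuous $G$, let $P_{\boldsymbol j}$ be the value of $H$ at the center of $I_{\boldsymbol j}$. All three terms in (2) tend to zero.

For $G\in C^m$, the chain rule gives $\|H\|_{C^m}\le C\|G\|_{C^m}$. Let $P_{\boldsymbol j}$ be the Taylor polynomial of $H$ of total degree $m-1$ at the center of $I_{\boldsymbol j}$. It belongs to $\mathcal P$, and $M\le C\|G\|_{C^m}$. The first term in (2) is at most $C\|G\|_{C^m}n^{-m}$. The other two are at most $C\|G\|_{C^m}n^{-2q}$. ■

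Allowing $\lambda$ and $\delta$ to vary gives an explicit formula. For $G\in C^{2q}$ define

$$K_2(G)=\frac1{192}\sum_i\|\partial_i^4G\|+\frac14\sum_{i<j}\|\partial_i^2\partial_j^2G\|,\qquad
K_q(G)=\sum_{|\beta|=2q}\frac{\|\partial^\beta G\|}{\beta!}\quad(q\ge3).$$

*Theorem 3 (Sufficient Conditions):* Let $G$ be continuous on $[-1,1]^r$, and let $\tilde G\in C^{2q}$ satisfy $\|G-\tilde G\|\le\varepsilon_1<\varepsilon$. If

$$n>\left(\frac{K_q(\tilde G)}{\varepsilon-\varepsilon_1}\right)^{1/(2q)},\tag{3}$$

then, for suitable $\lambda$, $\delta$ and consequents, the designed system with $(qn)^r$ rules satisfies $\|F-G\|<\varepsilon$. When $G\in C^{2q}$, one may take $\tilde G=G$ and $\varepsilon_1=0$.

*Proof:* Put $H=\tilde G\circ\boldsymbol g$. We claim that for each cube there is $P_{\boldsymbol j}\in\mathcal P$ with

$$\|H-P_{\boldsymbol j}\|_{I_{\boldsymbol j}}\le K_q(H)n^{-2q}.\tag{4}$$

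The cube has half-width $1/n$, so for $q\ge3$ this is Taylor's theorem.

For $q=2$ we use blending interpolation in the manner of [4]. In the variable $y_i$, let $\Lambda_i$ be linear interpolation at the endpoints of $I_{j_i}$, and let $Q_i$ be cubic interpolation at its four Chebyshev points. Put $D_i=\mathrm{Id}-\Lambda_i$. Operators in different variables commute, $\Lambda_i$ has norm one, and the interpolation remainder formula gives

$$\|D_if\|_{I_{\boldsymbol j}}\le\frac{\|\partial_i^2f\|_{I_{\boldsymbol j}}}{2n^2},\qquad \|f-Q_if\|_{I_{\boldsymbol j}}\le\frac{\|\partial_i^4f\|_{I_{\boldsymbol j}}}{192n^4}.$$

The operator

$$\Pi=\prod_l\Lambda_l+\sum_i(Q_i-\Lambda_i)\prod_{l\ne i}\Lambda_l$$

takes values in $\mathcal P$. Expand $\mathrm{Id}=\prod_l(\Lambda_l+D_l)$, and group the terms having at least two factors $D_l$ according to the first two such factors. This gives

$$\mathrm{Id}-\Pi=\sum_i(\mathrm{Id}-Q_i)\prod_{l\ne i}\Lambda_l+\sum_{i<m}D_iD_m\prod_{l<m,\ l\ne i}\Lambda_l .$$

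Hence (4) holds with $P_{\boldsymbol j}=\Pi H$.

As $\lambda\to0$, $H\to\tilde G$ in $C^{2q}$. By (3), we can fix $\lambda>0$ so that $K_q(H)n^{-2q}<\varepsilon-\varepsilon_1$. Neither $\Gamma$ nor the $P_{\boldsymbol j}$ depend on $\delta$. Theorem 1 therefore gives $\|F-\tilde G\|<\varepsilon-\varepsilon_1$ for all small $\delta$. ■

## IV. Necessary Conditions on the Number of Fuzzy Sets and Rules

We next show that a single polynomial forces the rule count of Theorem 3, up to a constant factor. All components of the competing system may depend on this polynomial and on $\varepsilon$.

*Theorem 4 (Necessary Conditions):* Let $r\ge2$ and $G_q(\boldsymbol x)=(x_1+\dots+x_r)^{2q+1}$. There are $c,\varepsilon_0>0$, depending only on $r$ and $q$, with the following property. Consider a system of Section II satisfying either

- (P) it uses product AND and has overlap $q$; or
- (N) $q=2$ and the sets of every input are nodal, the T-norms being arbitrary.

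If $0<\varepsilon\le\varepsilon_0$ and $\|F-G_q\|\le\varepsilon$, then:

1. $N_i\ge c\,\varepsilon^{-1/(2q)}$ for every $i$, so there are at least $c^r\varepsilon^{-r/(2q)}$ rules.
2. If $q=2$ and the sets are equally spaced, then $N_i\ge c\,\varepsilon^{-1/3}$ for every $i$, so there are at least $c^r\varepsilon^{-r/3}$ rules.

We need two lemmas. The first reduces the problem to a linear space of functions of one variable. Put

$$\phi_{i,k}=\frac{\mu_{i,k}^\alpha}{\sum_l\mu_{i,l}^\alpha},\qquad V_i=\operatorname{span}\{\phi_{i,k}(x),\ x\phi_{i,k}(x)\}_k .$$

*Lemma 2:* Under the hypotheses of Theorem 4, with $\varepsilon_0$ small enough, each of $1,x,\dots,x^{2q}$ is within $C\varepsilon$ of an element of $V_i$, uniformly on $[-1,1]$. Here $C$ depends only on $r$ and $q$.

*Proof:* By symmetry take $i=1$. Fix $x_3=\dots=x_r=1$ and $x_2=z$. Call $z$ *usable* if the resulting function $x\mapsto F(x,z,1,\dots,1)$ belongs to $V_1$.

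It suffices to find $2q+2$ usable values at mutual distances at least $1/(2q+1)$. Indeed, the corresponding polynomials $(x+z+r-2)^{2q+1}$ are each within $\varepsilon$ of an element of $V_1$. Inverting a Vandermonde matrix expresses each required monomial as a combination of them with bounded coefficients.

In case (P), the normalized firing strengths are $\prod_i\phi_{i,k_i}(x_i)$, so every $z$ is usable.

In case (N), every node of $x_2$ is usable, because each T-norm satisfies $T(a,1)=a$ and $T(a,0)=0$. We show that consecutive nodes are less than $1/10$ apart. The nodes nearest to $\pm1,\pm0.6,\pm0.2$ then give the six values needed.

Suppose that an interval $J$ of length $1/10$ lies between consecutive nodes of $x_2$. Restrict $F$ to $x_1=\pm1$ and $x_2\in J$. By the same T-norm identities, the restrictions have the form $F_\pm=X_\pm+wY_\pm$, where $X_\pm,Y_\pm$ are affine and $w$ is the same function for both signs.

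There is a nonzero pair of affine functions $(e_+,e_-)$ with $e_+Y_++e_-Y_-=0$: take $(Y_-,-Y_+)$, or $(1,0)$ if that pair vanishes. Normalize it by $|e_+|_1+|e_-|_1=1$. Then $e_+F_++e_-F_-$ is a polynomial of degree at most two on $J$. Writing $\tau=x_2+r-2$, we conclude that

$$Z=e_+\cdot(\tau+1)^5+e_-\cdot(\tau-1)^5$$

is within $\varepsilon$ of such a polynomial on $J$.

However, $Z$ itself never has degree at most two. If it did, the third derivatives of its two summands would be opposite polynomials of degree at most three. They would be divisible by both $(\tau+1)^2$ and $(\tau-1)^2$, and so would vanish. This forces $e_+=e_-=0$.

The distance on $J$ from $Z$ to the polynomials of degree at most two is thus a positive continuous function of the normalized pair and of the position of $J$. By compactness it has a positive minimum. Taking $\varepsilon_0$ below that minimum gives a contradiction. ■

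The second lemma gives the obstruction on equally spaced sets. It does not follow from counting local dimensions, since four independent functions are available on each interval. It depends on the sharing of consequents between adjacent intervals.

*Lemma 3:* There is an absolute constant $\eta>0$ with the following property. Let $h=1/n\le\eta$ and $t_k=kh$. Let $\phi_k$, $-n\le k\le n$, be nonnegative functions on $[-1,1]$ that sum to one, with $\phi_k(x)=0$ whenever $|x|<1$ and $|x-t_k|\ge h$. Then at least one of $x^2,x^3,x^4$ cannot be uniformly approximated within $\eta h^3$ by a function $\sum_k\phi_kL_k$ with affine $L_k$.

*Proof:* Suppose all three can be so approximated. All constants in $O(\cdot)$ below are absolute, and $\eta\le1/500$ is taken sufficiently small in terms of them. The letter $f$ denotes a polynomial of degree at most two. Linear functionals of $f$ carry the norm $\|\cdot\|_*$ dual to $|\cdot|_1$.

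*Step 1: An equation on each interval.* Let $p$ be the combination of $x^2,x^3,x^4$ with $p''=2f$. Combining the three approximants gives one for $p$ that depends linearly on $f$ and has error at most $\eta h^3|f|_1$.

For $|k|<n$, shift $L_k$ by a constant so that $L_k(t_k)=p(t_k)$. This at most doubles the error. We can then write

$$L_k(x)=p(t_k)+\big(p'(t_k)-hU_k(f)\big)(x-t_k),$$

where $U_k$ is a linear functional. Reflection $x\mapsto-x$ preserves the hypotheses and reverses the sign of $U_0(1)$. We may therefore assume $U_0(1)\ge0$.

Fix $0\le k\le n-2$. For $s\in\{\frac14,\frac12,\frac34\}$, put

$$w_s=\phi_{k+1}(t_k+sh),\qquad A_s=\frac{1-w_s}{1-s},\qquad B_s=\frac{w_s}{s},$$

so that $(1-s)A_s+sB_s=1$. Subtract the chord of $p$ over $[t_k,t_{k+1}]$ from both $p$ and its approximant. Evaluating at $t_k+sh$ and dividing by $-h^2s(1-s)$ gives, in divided differences,

$$A_s\big(U_k(f)+p[t_k,t_k,t_{k+1}]\big)+B_s\big(p[t_k,t_{k+1},t_{k+1}]-U_{k+1}(f)\big)=p[t_k,t_{k+1},t_k+sh]+O(\eta h|f|_1).$$

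Each of these divided differences equals the value of $f$ at the mean of its three arguments, up to $O(h^2|f|_1)$. Define

$$u(f)=U_k(f)+f(t_k+h/3),\qquad v(f)=f(t_k+2h/3)-U_{k+1}(f).$$

Since $h\le\eta$, we obtain

$$A_su(f)+B_sv(f)=f\big(t_k+(1+s)h/3\big)+O(\eta h|f|_1).\tag{5}$$

An arbitrarily small change in the numbers $w_s$ preserves (5), so we may assume $0<w_s<1$. Thus $0<A_s,B_s\le4$.

Write $A=A_{1/2}$ and $B=B_{1/2}$, so that $A+B=2$. Expanding $f$ about the midpoint of the interval in (5) gives

$$BU_{k+1}(f)=AU_k(f)+f(\xi_k)+O(\eta h|f|_1),$$

where

$$\xi_k=t_k+h/2+(B-A)h/6\in[t_k+h/6,\ t_{k+1}-h/6].$$

Using the values $A,B$ of the $k$th interval, define

$$E_0=1,\qquad E_{k+1}=E_kB/A,\qquad \nu_k=E_k/A=(E_k+E_{k+1})/2,\qquad \Phi_k=E_kU_k .$$

Then

$$\Phi_{k+1}(f)=\Phi_k(f)+\nu_k\big(f(\xi_k)+O(\eta h|f|_1)\big).\tag{6}$$

In particular, $\Phi_{k+1}(1)\ge\Phi_k(1)+\nu_k/2$, and all $\Phi_k(1)$ are nonnegative.

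*Step 2: The second moment of $\Phi_k$ is small.* The polynomials $f$ form a three-dimensional space, so there is one with $|f|_1=1$ and $u(f)=v(f)=0$. By (5), it is $O(\eta h)$ at two points of the interval that are $h/6$ apart. Hence $f'(t_k)=O(\eta)$ and $f(t_k)=O(\eta h)$.

It follows that $f=\kappa(x-t_k)^2+\tilde f$ with $|\tilde f|_1=O(\eta)$ and $|\kappa|\ge1/5$. Since $u(f)=0$, we get $u((x-t_k)^2)=O(\eta\|u\|_*)$. Now $\|u\|_*\le\|U_k\|_*+1$ and $E_k\le2\nu_k$, so

$$\Phi_k\big((x-t_k)^2\big)=O\big(\eta(\|\Phi_k\|_*+\nu_k)\big).\tag{7}$$

*Step 3: A nonnegative first moment limits the growth of $E_k$.* We claim that

$$\Phi_k(t_k-x)\ge0\quad\Longrightarrow\quad E_{k+1}\le(1+h)E_k.\tag{8}$$

The three vectors $(A_s,B_s)$ satisfy a linear relation $\sum_s\rho_s(A_s,B_s)=0$ with $\max_s|\rho_s|=2$. Applying (5) to $f=1$ and $f=x-t_k$ gives $\sum\rho_s=O(\eta h)$ and $\sum s\rho_s=O(\eta)$. After a possible change of sign,

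$$(\rho_{1/4},\rho_{1/2},\rho_{3/4})=(1,-2,1)+O(\eta).$$

Put $\gamma_s=B_s-A_s$ and $\gamma=\gamma_{1/2}$. We have $\sum\rho_s\gamma_s=0$. Since $A_s+s\gamma_s=1$, we also have $\sum s\rho_s\gamma_s=\sum\rho_s=O(\eta h)$. These two relations give

$$\rho_s\gamma_s=-\tfrac12\rho_{1/2}\gamma+O(\eta h),\qquad s=\tfrac14,\tfrac34 .$$

Thus $\gamma_s=\gamma+O(\eta(|\gamma|+h))$. As $B_s=1+(1-s)\gamma_s$,

$$B_{1/4}-B_{3/4}=\gamma/2+O\big(\eta(|\gamma|+h)\big).\tag{9}$$

Now assume $\Phi_k(t_k-x)\ge0$. Then

$$\sigma=\frac{u(t_k+h/3-x)}{u(1)}=\frac{U_k(t_k-x)+hU_k(1)/3}{U_k(1)+1}\ge0 .$$

The polynomial $f=x-t_k-h/3+\sigma$ satisfies $u(f)=0$, so (5) becomes

$$B_sv(f)=\sigma+sh/3+O\big(\eta h(1+\sigma)\big).$$

For small $\eta$, the right side is positive and at least $\sigma/2$. In particular $v(f)>0$. With an absolute constant $C$,

$$(B_{1/4}-B_{3/4})v(f)\le-h/6+C\eta h(1+\sigma)\le C\eta h\sigma\le2C\eta hB_{3/4}v(f).$$

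Hence $B_{1/4}-B_{3/4}\le8C\eta h$. Together with (9), this yields $\gamma\le h/2$ for small $\eta$. Therefore $B/A=(2+\gamma)/(2-\gamma)\le1+h$, proving (8).

*Step 4: Estimates over a window.* Put $d=\lfloor n/200\rfloor$ and $\ell=dh\in[1/400,1/200]$. For $0\le j\le n-2-2d$, define

$$S_j=\sum_{k=j}^{j+2d}\nu_k,\qquad f_i=(x-t_{j+id})^2\ \ (i=0,1,2),\qquad M_j=\max_i|\Phi_j(f_i)|.$$

By (6), $\|\Phi_{j+id}\|_*\le\|\Phi_j\|_*+2S_j$. Also $0\le f_i\le4\ell^2$ on $[t_j,t_{j+2d}]$. Apply (7) at $k=j+id$ and use (6) to return to $j$:

$$M_j\le4\ell^2S_j+O\big(\eta(\|\Phi_j\|_*+S_j)\big).$$

We have

$$1=\frac{f_0-2f_1+f_2}{2\ell^2},\qquad x-t_{j+d}=\frac{f_0-f_2}{4\ell},\qquad (x-t_{j+d})^2=f_1 .$$

Since $\ell\ge1/400$, these identities imply $\|\Phi_j\|_*=O(M_j)$. For small $\eta$ it follows that $M_j\le5\ell^2S_j$, and consequently

$$|\Phi_j(1)|\le10S_j,\qquad|\Phi_j(x-t_{j+d})|\le3\ell S_j.\tag{10}$$

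*Step 5: The contradiction.* Let $n/2\le k\le n-2$. By (6),

$$\Phi_k(t_k-x)=(t_k-\ell)\Phi_0(1)-\Phi_0(x-\ell)+\sum_{i=0}^{k-1}\nu_i\big(t_k-\xi_i+O(\eta h)\big).$$

The first term is nonnegative. The second is at least $-3\ell S_0$ by (10). Every summand is nonnegative because $t_k-\xi_i\ge h/6$, and those with $i\le2d$ total at least $(1/2-3\ell)S_0$. Hence $\Phi_k(t_k-x)\ge0$.

Thus (8) applies throughout this range. Since $\nu_k=(E_k+E_{k+1})/2$ and $(1+h)^{n/2}<2$, we obtain

$$\nu_{k'}\le2\nu_k\qquad\text{whenever }n/2\le k\le k'\le n-2.$$

Take $j=n-2-2d$ and $\nu_*=\min_{n/2\le k\le j}\nu_k>0$. Then $S_j\le2(2d+1)\nu_*$. From (6) and (10),

$$\tfrac12(n/2-2d-3)\nu_*\le\Phi_j(1)\le20(2d+1)\nu_* .$$

This gives $n/2\le82d+43\le0.41n+43$, which is false for $n\ge500$. ■

*Proof of Theorem 4:* For part 1 we use a dimension argument standard in the theory of widths [9]. The endpoints of the $N_i$ intervals of positivity divide $[-1,1]$ into at most $2N_i+1$ intervals. One has length at least $2/(2N_i+1)$. In its interior each membership function is either everywhere positive or identically zero. The restriction of $V_i$ to this interior therefore has dimension at most $2q$.

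Choose $2q+1$ interior points $z_m$ dividing this interval into equal parts. There are numbers $\rho_m$ with $\sum|\rho_m|=1$ and $\sum\rho_m\psi(z_m)=0$ for every $\psi\in V_i$.

Let $p$ be the polynomial of degree at most $2q$ with $p(z_m)=\operatorname{sgn}\rho_m$. Lagrange's formula gives $|p|_1\le C_1N_i^{2q}$. By Lemma 2, some $\psi\in V_i$ is within $C_2N_i^{2q}\varepsilon$ of $p$, where $C_1,C_2$ depend only on $r$ and $q$. Thus

$$1=\sum_m\rho_m\big(p(z_m)-\psi(z_m)\big)\le C_2N_i^{2q}\varepsilon ,$$

which proves part 1.

For part 2, write $N_i=2n+1$. By part 1, $n\ge1/\eta$ once $\varepsilon_0$ is small. Continuity of the membership functions ensures that the $\phi_{i,k}$ satisfy the hypotheses of Lemma 3. Lemmas 2 and 3 then give $C\varepsilon>\eta n^{-3}$. ■

## V. Discussion

For overlap two, the attainable order depends on how much of the antecedent the designer controls.

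*Arbitrary shapes on equally spaced intervals.* For $G\in C^2$, take the tangent planes at the grid points as consequents. The output is a convex combination of the planes that fire, so Taylor's theorem gives a bound of the type obtained in [14]:

$$\|F-G\|\le\frac1{2n^2}\sum_{i,j}\|\partial_i\partial_jG\|.\tag{11}$$

For $r\ge2$ this cannot be improved while the shapes remain arbitrary. Given $\rho<1/n$, choose trapezoidal sets such that only the central one is positive on $[-\rho,\rho]$. Whatever the consequents, $F$ is affine on $[-\rho,\rho]^r$. For $G=x_1x_2$, the alternating sum over the four points $(\pm\rho,\pm\rho,0,\dots,0)$ shows that the error is at least $\rho^2$. The right side of (11) is $1/n^2$.

*Chosen shapes on equally spaced intervals.* For $G\in C^3$, use triangular sets, product AND and the centroid defuzzifier. At each grid point $\boldsymbol t$, take the consequent $G(\boldsymbol t)+\frac12\nabla G(\boldsymbol t)\cdot(\boldsymbol x-\boldsymbol t)$ from [5], [6]. Then

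$$\|F-G\|\le\frac1{96n^3}\sum_{i,j,l}\|\partial_i\partial_j\partial_lG\|.\tag{12}$$

To verify the constant, put $\boldsymbol z=\boldsymbol x-\boldsymbol t$. By the trapezoidal rule, $G(\boldsymbol x)$ minus the consequent equals $\frac12\nabla G(\boldsymbol x)\cdot\boldsymbol z$, with error at most $\frac1{12}\sum\|\partial_i\partial_j\partial_lG\|\,|z_iz_jz_l|$. Averaged with the firing strengths, $\boldsymbol z$ has mean zero, and $|z_i|^3$ has mean at most

$$n^{-3}\max_{0\le s\le1}s(1-s)\big(s^2+(1-s)^2\big)=\frac1{8n^3}.$$

Hölder's inequality gives (12). Part 2 of Theorem 4 shows that, under its hypotheses, no tuning of equally spaced sets improves this order.

*Chosen shapes and intervals.* Theorem 3 and part 1 of Theorem 4 give exactly fourth order. Both features of (1) are needed. Exactly triangular sets give piecewise quadratic outputs along coordinate lines, and hence at most third order on any partition. Curved sets that are equally spaced are limited to third order by Theorem 4.

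The construction has a price: its membership functions are steep across the short gaps. Its consequent coefficients nevertheless remain bounded as $n$ grows, by Theorem 2. Any defuzzifier with $0<\alpha<\infty$ can be accommodated by replacing each membership function with its power $1/\alpha$.

Theorem 4 identifies the optimal exponents, but not the optimal constants. It does not cover systems that combine non-nodal sets with a T-norm other than the product.

## VI. Numerical Example

*Example:* How many rules with overlap two suffice for the function $e^{z_1+z_2}$ on $[-0.5,0.5]^2$ considered in [12]?

*Solution:* After scaling, the function is $G=e^{(x_1+x_2)/2}$ on $[-1,1]^2$. Every fourth derivative has norm $e/16$, so

$$K_2(G)=\frac e{16}\left(\frac2{192}+\frac14\right)<0.04425 .$$

By (3), $(2n)^2$ rules suffice when $n>(0.04425/\varepsilon)^{1/4}$. For $\varepsilon=0.1$ we may take $n=1$, which gives four rules. The smaller of the two counts in [12] for this accuracy is 654 481.

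In this case there are no gaps, and $\lambda=0.02$ is small enough. Indeed, $g'/2\le0.52$ and $g''/2=0.02$ give $K_2(G\circ\boldsymbol g)<0.061$.

For comparison, the right sides of (11) and (12) are $e/(2n^2)$ and $e/(96n^3)$, each with $(2n+1)^2$ rules. The resulting sufficient rule counts are as follows.

| $\varepsilon$ | Second order, (11) | Third order, (12) | Theorem 3 |
|---|---|---|---|
| $10^{-1}$ | 81 | 9 | 4 |
| $10^{-3}$ | 5 625 | 81 | 36 |
| $10^{-6}$ | 5 442 889 | 3 969 | 900 |
| $10^{-9}$ | about $5.4\times10^9$ | 373 321 | 26 896 |

These counts are guarantees, and need not be minimal for this particular function.

## VII. Conclusions

For TS fuzzy systems with linear rule consequent, complete rule bases and interval-supported fuzzy sets, we have established the following:

1. With product AND and the explicit sets (1) of overlap $q$, every $C^{2q}$ function on the cube is approximated within $\varepsilon$ by $O(\varepsilon^{-r/(2q)})$ rules. Formula (3) gives a sufficient number.
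2. For $r\ge2$ and product AND, this exponent is optimal for overlap $q$, even with tuned fuzzy sets.
3. For $r\ge2$, product AND and equally spaced sets of overlap two, the optimal exponent is $r/3$, compared with $r/4$ when the spacing is free.

The lower bounds for overlap two also hold for arbitrary T-norms when the sets are nodal.
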